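# Estimating Usable Information Without Estimating Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive $\mathcal V$-information is a difference of two $\mathcal V$-entropies, and the PAC bound of Xu et al. (2020) estimates the two separately. That bound needs bounded log-likelihoods and pays for learning the label distribution. It is infinite for a softmax layer with free biases. With clipped biases, it stays above a constant until there are about as many samples as labels.

We prove a bound for the same estimator in which the label distribution cancels. If the logits, excluding the biases, have range $\Delta$, the error is at most a Rademacher term with an absolute constant, a confidence term, and $O((1+\Delta)e^{\Delta}/n)$. The number of labels does not appear and may be infinite. The theorem contains the earlier one as the case $\Delta=0$, with the complexity term halved. Lower bounds against all estimators show that, in the worst case over finite classes of logits, the complexity and confidence terms are optimal up to constants and the exponential term is optimal up to logarithmic factors.

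## 1 Introduction

How much does a representation tell a restricted observer about a label? Xu et al. (2020) answer with predictive $\mathcal V$-information: the reduction in the best achievable log loss when an observer confined to a model family $\mathcal V$ is shown the input. Their main theorem says that the empirical version is accurate when $\mathcal V$ has bounded log-likelihoods and small Rademacher complexity.

Consider a probe that predicts which of a billion entities a sentence mentions, using a softmax layer with one free bias per entity. Without the sentence, the biases can fit any label distribution, so the $\mathcal V$-entropy of the label is its Shannon entropy. Estimating the entropy of $K$ labels takes order $K/\log K$ samples (Valiant & Valiant, 2011; Wu & Yang, 2016). Any argument that estimates each entropy must pay this price, however simple the rest of the probe is.

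We show that the difference of the entropies does not pay it. The two empirical entropies can both be far off, but they are off by nearly the same amount. For example, suppose that the logits have range $\Delta\ge1$ and pseudo-dimension $d$. Our main theorem then gives

$$|\hat I_{\mathcal V}-I_{\mathcal V}|\lesssim \Delta\sqrt{\frac{\Delta d+\log(1/\delta)}{n}}+\frac{\Delta e^{\Delta}}{n}$$

on every label space. The exponential term is added to the complexity term and does not multiply it. We also prove that the exponential term cannot be avoided.

The proof has two parts. A deterministic lemma bounds the cost of refitting all the biases after one sample is deleted. A telescoping argument then adds fresh samples one at a time, and turns this lemma into a bound that is uniform over the model class.

## 2 Definitions and Notations

We observe i.i.d. samples $Z_i=(X_i,Y_i)\sim P$. The empirical measure of the first $n$ is $P_n$, and $Qh=\int h\,dQ$. Logarithms are natural, and $c,C$ denote positive absolute constants. The Rademacher complexity of a class $\mathcal G$ under $Q$ is

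$$\mathfrak R^Q_k(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1k\sum_{i=1}^k\sigma_i g(Z_i),$$

with i.i.d. $Z_i\sim Q$ and independent uniform signs $\sigma_i$. We assume that suprema over models can be restricted to a fixed countable subset.

**Definition 1 (Xu et al., 2020).** A model $f$ assigns a density $f[x]$ on $\mathcal Y$ to each $x\in\mathcal X\cup\{\varnothing\}$. A set $\mathcal V$ of models is a *predictive family* if it satisfies *optional ignorance*: each density output by a member of $\mathcal V$ is the constant output of some member. Its $\mathcal V$-information is

$$I_{\mathcal V}(X\to Y)=\inf_{f\in\mathcal V}P\big[-\log f[\varnothing](y)\big]-\inf_{f\in\mathcal V}P\big[-\log f[x](y)\big].$$

The two infima are denoted $H_{\mathcal V}(Y)$ and $H_{\mathcal V}(Y|X)$. The empirical version $\hat I_{\mathcal V}$ replaces $P$ by $P_n$.

Let $\mathcal G_{\mathcal V}=\{\log f[x](y):f\in\mathcal V\}$. Theorem 1 of Xu et al. states that if these functions take values in $[-B,B]$, then with probability at least $1-2\delta$,

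$$|\hat I_{\mathcal V}-I_{\mathcal V}|\le 4\mathfrak R^P_n(\mathcal G_{\mathcal V})+2B\sqrt{\frac{2\log(1/\delta)}{n}}. \tag{1}$$

Their Rademacher complexity has an absolute value inside the supremum, so it is at least as large as ours. To weaken their hypothesis, we single out the part of the label whose distribution the observer can fit freely.

**Definition 2 (Free intercepts).** Write $Y=(S,W)$, with a product of $\sigma$-finite base measures. Either component may be trivial. A predictive family has *free intercepts on $S$* if it consists of the models

$$f_{\theta,q}[x](s,w)=\frac{q(s)e^{T_\theta(x,s)}}{\int q(s')e^{T_\theta(x,s')}ds'}\,g_\theta[x,s](w),\qquad f_{\theta,q}[\varnothing](s,w)=q(s)\,g_\theta[\varnothing,s](w).$$

Here $\theta\in\Theta$, $q$ ranges over all densities for $S$, and $g_\theta$ is a conditional density for $W$. We call $T_\theta$ the *score* and put

$$\ell_\theta=\log g_\theta[x,s](w),\qquad \ell^\varnothing_\theta=\log g_\theta[\varnothing,s](w),\qquad \mathcal L=\{\ell_\theta:\theta\in\Theta\}.$$

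The family is *$(\Delta,B)$-bounded* if $0\le T_\theta\le\Delta$ and $|\ell_\theta|\le B$ for every $\theta$. Throughout, $M=e^\Delta$.

Nothing is assumed about $q$. Optional ignorance, applied with a strictly positive $q$, shows that every $\ell_\theta^\varnothing$ belongs to $\mathcal L$.

**Definition 3 (Profiled information).** Let $\mu,\nu$ be the marginals of $X,S$ under a distribution $Q$. For a score $T$, define

$$J_T(Q)=\sup_{a,b}\Big\{Q(T+a+b)+1-(\mu\otimes\nu)e^{T+a+b}\Big\}, \tag{2}$$

where $a(x)$ and $b(s)$ range over bounded measurable functions. Write $J_\theta=J_{T_\theta}$ and

$$\mathcal I(Q)=\sup_\theta\{Q\ell_\theta+J_\theta(Q)\}-\sup_\theta Q\ell^\varnothing_\theta. \tag{3}$$

### 2.1 Important Special Cases

1. **Arbitrary families.** Every predictive family fits Definition 2 with $S$ trivial and $T_\theta=0$. Then $\mathcal L=\mathcal G_{\mathcal V}$, and $(0,B)$-boundedness is exactly the hypothesis of (1).
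2. **Softmax families.** Take $W$ trivial, so that $B=0$ and $\mathcal L=\{0\}$. For discrete labels, the model is a softmax with logits $T_\theta(x,y)+\log q(y)$. Optional ignorance holds whenever one of the scores is constant.
3. **Continuous labels.** The same form with $y\in\mathbb R^p$ and a bilinear score is linear regression with the Gaussian baseline replaced by an arbitrary density. We call these softmax families too.

## 3 Properties of the Profiled Information

### 3.1 Elementary Properties

**Proposition 1 (Cancellation).** Suppose that under $Q$ the variable $S$ has a density $p$ with $\nu|\log p|<\infty$. Then the $\mathcal V$-information under $Q$ equals $\mathcal I(Q)$.

So $I_{\mathcal V}=\mathcal I(P)$ whenever $S$ has finite entropy, and $\hat I_{\mathcal V}=\mathcal I(P_n)$ whenever $S$ is discrete. In the remaining cases, Definition 1 may subtract one infinite quantity from another, and we take these identities as the definitions.

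**Proposition 2.** Let $0\le T\le\Delta$.

1. **Profile form.** $J_T(Q)=\sup_b Q\big[T(x,s)+b(s)-\log\nu e^{T(x,\cdot)+b}\big]$, and symmetrically with $X$ and $S$ exchanged.
2. **Boundedness and continuity.** $|J_T(Q)|\le\Delta$ and $|J_T(Q)-J_T(Q')|\le3\Delta\,\mathrm{TV}(Q,Q')$.
3. **Downward bias.** $\mathbb EJ_T(P_n)\ge J_T(P)-M/n$.
4. **Consistency.** $\mathbb E|J_T(P_n)-J_T(P)|\to0$.

### 3.2 On the effect of deleting one sample

Let $Q$ be the empirical measure of $m$ points. By the theorem of Sinkhorn (1964), there are positive numbers $\alpha_i,\beta_l$ such that

$$A_{il}=\alpha_i\,e^{T(x_i,s_l)}\beta_l$$

is doubly stochastic, and the matrix $A$ is unique. Define the *calibrated log-ratio* by $\phi^Q_T(x_i,s_l)=\log(mA_{il})$. It has the form $T+a+b$ and satisfies

$$\nu e^{\phi^Q_T(x,\cdot)}=1,\qquad \mu e^{\phi_T^Q(\cdot,s)}=1 \tag{4}$$

on the supports of $\mu$ and $\nu$. These are the first-order conditions of the concave problem (2), so $J_T(Q)=Q\phi_T^Q$.

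In a discrete softmax family, $\phi_T^Q=\log\big(f[x](s)/\nu(s)\big)$, where $f$ has score $T$ and maximum likelihood intercepts. By (4), $a$ and $b$ each vary by at most $\Delta$. Hence $\phi_T^Q(x,\cdot)$ varies by at most $2\Delta$, and (4) gives $|\phi_T^Q|\le2\Delta$.

**Lemma 1 (Deletion).** Let $m\ge M+2$, and let $Q^{-j}$ be the empirical measure with point $j$ removed. For each score $T$ there are weights $\omega_1,\dots,\omega_m\in[0,M/m]$, summing to one, such that

$$J_T(Q^{-j})\le Q^{-j}\phi^Q_T+\frac{4M}{m}\,\omega_j\qquad\text{for every }j.$$

The left side refits all the intercepts, and there can be $m-1$ of them. The lemma says that the average gain from refitting is only $4M/m^2$.

### 3.3 On the complexity of calibrated models

**Definition 4 (Calibrated complexity).**

$$\mathfrak C_k=\sup_{m\ge1}\ \mathbb E\,\mathfrak R_k^{P_m}\big(\{\phi^{P_m}_{T_\theta}:\theta\in\Theta\}\big),\qquad \bar{\mathfrak C}_n=\frac1n\sum_{k=1}^n\mathfrak C_k .$$

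This class has one function for each score, so the intercepts add no degrees of freedom. If $\mathfrak C_k\le R/\sqrt k$ for all $k$, then $\bar{\mathfrak C}_n\le2R/\sqrt n$. The usual complexity measures of $\mathcal T=\{T_\theta\}$ all control $\mathfrak C_k$.

**Proposition 3.**

1. If $|\mathcal T|\le N$, then $\mathfrak C_k\le2\Delta\sqrt{2\log N/k}$.
2. If $\mathcal T$ has pseudo-dimension at most $d$, with $d\ge1$, then $\mathfrak C_k\le C\Delta\sqrt{(1+\Delta)d/k}$.
3. In general, $\mathfrak C_k\le(1+4M^2)\rho_k+\Delta/(2\sqrt k)$, where
$$\rho_k=\sup_{(x_i,s_i)_{i\le k}}\mathbb E\sup_\theta\Big|\frac1k\sum_{i}\sigma_iT_\theta(x_i,s_i)\Big|.$$

## 4 PAC Guarantees for $\mathcal V$-information Estimation

**Theorem 1.** Let $\mathcal V$ be a $(\Delta,B)$-bounded predictive family with free intercepts on $S$. For every $P$, every $n\ge1$ and every $\delta\in(0,1/2)$, with probability at least $1-2\delta$,

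$$|\hat I_{\mathcal V}-I_{\mathcal V}|\le 2\mathfrak R^P_n(\mathcal L)+4\bar{\mathfrak C}_n+\kappa_n+(4B+3\Delta)\sqrt{\frac{\log(1/\delta)}{2n}},$$

where

$$\kappa_n=\min\Big\{2\Delta,\ \frac{4(3+\Delta)e^\Delta}{n}\Big\}.$$

When $S$ is trivial, $\bar{\mathfrak C}_n=\kappa_n=0$, and we recover (1) with $2$ in place of $4$. For softmax families, the hypothesis of (1) fails, while Theorem 1 and Proposition 3 give the following.

**Corollary 1.** Consider a softmax family on any label space, with scores in $[0,\Delta]$ of pseudo-dimension at most $d$, where $d\ge1$. With probability at least $1-2\delta$,

$$|\hat I_{\mathcal V}-I_{\mathcal V}|\le C\Delta\sqrt{\frac{(1+\Delta)d+\log(1/\delta)}{n}}+\frac{4(3+\Delta)e^\Delta}{n}.$$

Norm constraints can replace the dimension. Suppose that $\|x\|\,\|y\|\le r$ and $T_\theta=r+y^\top\theta x$ with $\|\theta\|_F\le1$. Then $\Delta=2r$ and $\rho_k\le2r/\sqrt k$. The error is therefore $O_r(\sqrt{\log(1/\delta)/n})$ in every dimension, with no assumption on the law of $Y$.

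**Comparison under the hypothesis of (1).** Clipping the intercepts makes (1) applicable, but does not close the gap. Take a softmax family $\mathcal V$ on $K$ labels and $n\ge2$. Let $\mathcal V'$ contain its models with $q\ge1/(nK)$, together with the constant models with $q\ge1/(nKM)$. This is a predictive family that satisfies the hypothesis of (1).

Replacing $q$ by $(1-1/n)q+1/(nK)$ lowers any log-likelihood by at most $\log(1+M/(n-1))\le2M/n$. So the two families have informations within $2M/n$ under every distribution, including $P_n$. Hence the bound of Theorem 1 holds for $\mathcal V'$ with an extra $4M/n$, whatever $K$ is.

On the other hand, for uniform labels $H_{\mathcal V'}(Y)=\log K$, while its empirical version is at most $\log n+2/n$. By symmetrization, the expected difference is at most $2\mathfrak R_n^P(\mathcal G_{\mathcal V'})$. The right side of (1) is therefore at least $2\log(K/n)-4/n$, which is unbounded in $K$.

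**Optimality.** Let $n^*(\varepsilon,\delta,\Delta,N)$ be the least $n$ with the following property. Every softmax family on finite spaces, with at most $N$ scores taking values in $[0,\Delta]$, admits an estimator of $I_{\mathcal V}$ from $n$ samples that has error at most $\varepsilon$ with probability at least $1-2\delta$ under every $P$. The estimator is arbitrary and may depend on the family.

**Theorem 2.** There is an absolute constant $\varepsilon_0>0$ such that for $\Delta\ge2$, $N\ge2$, $0<\delta\le1/20$ and $0<\varepsilon\le\varepsilon_0$,

$$c\left(\frac{\Delta^2\log(N/\delta)}{\varepsilon^2}+\frac{e^\Delta}{\Delta\,\varepsilon\log^2(1/\varepsilon)}\right)\le n^*\le C\left(\frac{\Delta^2\log(N/\delta)}{\varepsilon^2}+\frac{\Delta e^\Delta}{\varepsilon}\right).$$

The upper bound is attained by $\hat I_{\mathcal V}$.

The first terms match up to a constant. The second terms match up to $\Delta^2\log^2(1/\varepsilon)$, which is polylogarithmic in $e^\Delta/\varepsilon$. In particular, $e^\Delta$ in Theorem 1 cannot be replaced by $e^{(1-\eta)\Delta}$ for any $\eta>0$.

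## 5 Structure learning with $\mathcal V$-information

Xu et al. learn a directed tree on variables $X_1,\dots,X_L$ by maximizing the sum of the empirical edge informations. Let $\mathcal V_{ij}$ be the family used on the edge $i\to j$. For a tree $g$, put $C(g)=\sum_{(i\to j)\in g}I_{\mathcal V_{ij}}(X_i\to X_j)$. Their guarantee inherits our improvement.

**Theorem 3.** Suppose each $\mathcal V_{ij}$ satisfies the hypothesis of Theorem 1, and let $\varepsilon_{ij}$ be the resulting error bound. With probability at least $1-2L(L-1)\delta$, the empirical maximizer $\hat g$ satisfies

$$C(\hat g)\ge\max_gC(g)-2(L-1)\max_{i\ne j}\varepsilon_{ij}.$$

For softmax families and variables of finite entropy, the best log loss of a network on $g$ is $\sum_jH(X_j)-C(g)$. A nearly best tree can thus be selected at sample sizes that are far too small to estimate its log loss.

## 6 Related work

**Usable information.** The framework and the bound (1) are due to Xu et al. (2020). Hewitt et al. (2021) introduced a conditional version. Ethayarajh et al. (2022) introduced pointwise $\mathcal V$-information, of which $\phi_T^Q$ is an instance. We know of no earlier bound for $\hat I_{\mathcal V}$ that handles a general class of scores and arbitrary label spaces. For Shannon information, the finite-sample analysis of the Chow–Liu algorithm by Bhattacharyya et al. (2021) depends polynomially on the alphabet size.

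**Mutual information estimation.** The algebraic cancellation in Proposition 1 is known. It underlies the energy-based bounds of Poole et al. (2019), and the objective in (2) is the bound of Nguyen et al. (2010). Models with a free baseline are studied in statistics as proportional likelihood ratio models (Luo & Tsai, 2012). McAllester & Stratos (2020) showed that $n$ samples cannot certify more than $O(\log n)$ nats of Shannon information. The term $e^\Delta$ in Theorem 2 is a counterpart of that barrier for restricted observers.

**Entropic optimal transport.** The quantity $J_T(Q)-QT$ is an entropic transport value with cost $-T$. Maximizing $J_T$ over $T$ is inverse optimal transport (Dupuy & Galichon, 2014).

The closest statistical result is that of Rigollet & Stromme (2022). For one bounded cost and two independent samples, they prove a bias of order $1/n$, with an unoptimized exponential constant. Further results for a fixed cost appear in González-Sanz et al. (2026) and in *Minimax estimation in entropic optimal transport* (2026). Peyré et al. (2026) prove a bound that is uniform over a ball of cost matrices, for sub-Gaussian marginals and with constants that depend on the dimension. Theorem 1 treats arbitrary classes of bounded costs and paired samples, and separates the exponential term from the complexity term.

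**Techniques.** Repairing marginals by a low-rank correction is familiar from Altschuler et al. (2017). Our telescoping argument is related to the jackknife. It was suggested by the interpolation of Ivanisvili et al. (2020), which reduces nonlinear deviations to Rademacher sums. The exponential lower bound is a reduction from the tolerant testing bound of Canonne et al. (2022).

## 7 Conclusion

Empirical $\mathcal V$-information can be accurate when neither of its entropies can be estimated. With free intercepts, its error is governed by the complexity and the range of the scores. The quantity $e^\Delta$ takes the place of the number of labels, and it is necessary up to logarithmic factors.

## Appendix A: Proofs

We use two standard facts. First, $\mathfrak R_k^Q(\mathcal G)$ is nonnegative and nonincreasing in $k$. Second, if $Q_k$ is the empirical measure of $k$ i.i.d. draws from $Q$, symmetrization gives, for either sign,

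$$\mathbb E\sup_{g\in\mathcal G}\pm(Q_k-Q)g\le2\mathfrak R_k^Q(\mathcal G). \tag{5}$$

Inequality (5) also holds for $k$ draws without replacement from a finite population with empirical measure $Q$. This is because the expectation of a convex function of $Q_k$ is no larger without replacement than with it (Hoeffding, 1963, Theorem 4; see Gross & Nesme, 2010, for the vector form).

We also need weak duality. Let $\psi=T+a_0+b_0$, and let $\pi$ be a coupling of $\mu,\nu$ with density $r$ relative to $\mu\otimes\nu$. Then

$$J_T(Q)\le Q\psi+\pi(\log r-\psi). \tag{6}$$

To see this, write $T+a+b=\psi+\eta$. Since $\eta$ is a function of $x$ plus a function of $s$, we have $Q\eta=\pi\eta$. Now integrate $r\eta-e^{\psi+\eta}\le r(\log r-\psi)-r$ against $\mu\otimes\nu$.

### A.1 Proof of Proposition 2

**(1)** For fixed $b$, pointwise maximization in (2) gives the best response $a(x)=-\log\nu e^{T(x,\cdot)+b}$. Substituting it proves the formula. The other order is symmetric.

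A best response varies by at most $\Delta$. Replace $b$ by the best response to $a$, and then $a$ by the best response to this $b$. The objective does not decrease, and the new pair satisfies $a+b\le b-\log\nu e^b\le\Delta$. So (2) may be restricted to pairs with $a+b\le\Delta$.

**(2)** Taking $b=0$ gives $J_T\ge-\Delta$. Jensen's inequality gives $\log\nu e^{T+b}\ge\nu b$, so $J_T\le\Delta$.

Put $\Lambda_T(Q)=J_T(Q)-QT=\sup_b\{\nu b-\mu\log\nu e^{T+b}\}$. The function integrated against $\mu$ varies by at most $\Delta$. Hence $\Lambda_T$ is $\Delta$-Lipschitz in $\mu$ for total variation, and by symmetry also in $\nu$. The term $QT$ contributes the third $\Delta$.

**(3)** Let $\mu,\nu$ be the marginals of $P$, and $\mu_n,\nu_n$ those of $P_n$. Fix $b$. Jensen's inequality conditional on $Z_1$, followed by $\log(1+t)\le t$, gives

$$\begin{aligned}\mathbb E\log\nu_ne^{T(X_1,\cdot)+b}&\le\mathbb E\log\Big(\nu e^{T(X_1,\cdot)+b}+\frac Mne^{b(S_1)}\Big)\\&\le\mathbb E\log\nu e^{T(X_1,\cdot)+b}+\frac Mn\,\frac{\mathbb Ee^{b(S_1)}}{\nu e^b}.\end{aligned}$$

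The last ratio equals one. Insert this in the profile form and take the supremum over $b$.

**(4)** Given $\eta>0$, choose $T'$ with values in $[0,\Delta]$, constant on the cells of a finite product partition, such that $(\mu\otimes\nu)|e^T-e^{T'}|\le\eta$. By the restriction $a+b\le\Delta$,

$$|\Lambda_T(P)-\Lambda_{T'}(P)|\le M\eta,$$

$$\mathbb E|\Lambda_T(P_n)-\Lambda_{T'}(P_n)|\le M\,\mathbb E(\mu_n\otimes\nu_n)|e^T-e^{T'}|\le M(\eta+M/n).$$

Best responses for $T'$ are constant on cells. So $\Lambda_{T'}$ depends only on finitely many cell probabilities, and it is Lipschitz in them by part (2). Apply the law of large numbers to these probabilities and to $P_nT$, then let $\eta\to0$. ∎

### A.2 Proof of Proposition 1

Let $H=-\nu\log p$. Gibbs' inequality gives $H_{\mathcal V}(Y)=H-\sup_\theta Q\ell_\theta^\varnothing$. It remains to show, for each score $T$, that

$$H+\sup_qQ\Big[\log q+T-\log\int qe^{T(x,\cdot)}\Big]=J_T(Q).$$

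Taking $q\propto pe^b$ with $b$ bounded proves "$\ge$", by the profile form.

Conversely, given $q$, put $b=\log(q/p)$ on $\{p>0\}$. Then $\nu e^b\le1$, so the positive part of $b$ is integrable. Also $\log\int qe^{T(x,\cdot)}\in[0,\Delta]$, so if $\nu b=-\infty$ this $q$ has value $-\infty$.

Otherwise $b$ is integrable. Since $\int qe^{T(x,\cdot)}\ge\nu e^{T(x,\cdot)+b}$, the value of $q$ plus $H$ is at most $Q[T+b-\log\nu e^{T(x,\cdot)+b}]$. By dominated convergence, this is the limit of the same expression at bounded truncations of $b$. It is therefore at most $J_T(Q)$. ∎

### A.3 Proof of Lemma 1

The row sums give $\alpha_i=1/\sum_le^{T(x_i,s_l)}\beta_l$. Any two of the $\alpha_i$ are therefore within a factor $M$, and the same holds for the $\beta_l$. So the weights

$$\omega_j=\frac12\left(\frac{\alpha_j}{\sum_{i=1}^m\alpha_i}+\frac{\beta_j}{\sum_{l=1}^m\beta_l}\right)$$

sum to one and are at most $M/m$.

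Fix $j$. From now on, $i$ and $l$ range over the indices other than $j$. Put

$$\alpha_+=\sum_i\alpha_i,\qquad\beta_+=\sum_l\beta_l,\qquad\bar\alpha_i=\frac{\alpha_i}{\alpha_+},\qquad\bar\beta_l=\frac{\beta_l}{\beta_+},$$

and $\tau=1-A_{jj}=\sum_iA_{ij}=\sum_lA_{jl}$.

*Repairing the marginals.* Define

$$\Gamma_{il}=A_{ij}\bar\beta_l+\bar\alpha_iA_{jl}-\tau\bar\alpha_i\bar\beta_l,\qquad A'_{il}=A_{il}+\Gamma_{il}.$$

Row $i$ of $\Gamma$ sums to $A_{ij}$, and column $l$ sums to $A_{jl}$. So every row and column of $A'$ sums to one. Moreover,

$$M\alpha_+\beta_+\ge\sum_{i,l}A_{il}=m-1-\tau\ge M.$$

Thus $\alpha_+\beta_+\ge1$, and $A_{il}\ge\alpha_+\beta_+\bar\alpha_i\bar\beta_l\ge\tau\bar\alpha_i\bar\beta_l$. Hence $A'$ is nonnegative.

*Applying duality.* Use (6) with the indices as sample points, $\psi=\phi^Q_T$ and $\pi=A'/(m-1)$. Then $re^{-\psi}=(m-1)A'/(mA)$. Using $\log t\le t-1$, $\sum_{i,l} A_{il}=m-1-\tau$ and $\sum_{i,l}\Gamma_{il}=\tau$, we get

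$$J_T(Q^{-j})-Q^{-j}\phi_T^Q\le\frac1m\sum_{i,l}\frac{(A'_{il})^2}{A_{il}}-1=\frac1m\Big(\tau-1+\sum_{i,l}\frac{\Gamma_{il}^2}{A_{il}}\Big)\le\frac1m\sum_{i,l}\frac{\Gamma_{il}^2}{A_{il}}.$$

*Bounding the cost.* Draw $i\sim\bar\alpha$ and $l\sim\bar\beta$ independently, and put $U=A_{ij}/\bar\alpha_i$ and $V=A_{jl}/\bar\beta_l$. Both have mean $\tau\le1$, and they satisfy $0\le U\le M\alpha_+\beta_j$ and $0\le V\le M\alpha_j\beta_+$. Therefore

$$\sum_{i,l}\frac{\Gamma_{il}^2}{A_{il}}\le\frac{\mathbb E(U+V-\tau)^2}{\alpha_+\beta_+}=\frac{\mathbb EU^2+\mathbb EV^2-\tau^2}{\alpha_+\beta_+}\le M\Big(\frac{\beta_j}{\beta_+}+\frac{\alpha_j}{\alpha_+}\Big).$$

Finally, $\alpha_j\le M\alpha_+/(m-1)\le\alpha_+$, so $\alpha_j/\alpha_+\le2\alpha_j/(\alpha_++\alpha_j)$. The same holds for $\beta$. The last display is thus at most $4M\omega_j$. ∎

### A.4 Proof of Theorem 1

The main step bounds the optimism of a score that is chosen from the data.

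**Lemma 2.** If $\hat\theta$ is any measurable function of $Z_1,\dots,Z_n$, then

$$\mathbb E\big[J_{\hat\theta}(P_n)-J_{\hat\theta}(P)\big]\le4\bar{\mathfrak C}_n+\kappa_n.$$

*Proof.* If $\kappa_n=2\Delta$, this follows from Proposition 2(2). Otherwise $n>2M$, so Lemma 1 applies to every $m>n$.

Extend the sample by independent draws $Z_{n+1},Z_{n+2},\dots$, keeping $\hat\theta$ fixed, and put $h(m)=\mathbb EJ_{\hat\theta}(P_m)$. The measure $P_m$ is within total variation $n/m$ of the empirical measure of the new draws. Condition on $Z_1,\dots,Z_n$ and apply Proposition 2(2), Proposition 2(4) and bounded convergence. This shows that $h(m)\to\mathbb EJ_{\hat\theta}(P)$. The quantity to be bounded is therefore $\sum_{m>n}\big(h(m-1)-h(m)\big)$.

Fix $m=n+k$. Let $F=\{n+1,\dots,m\}$, and let $P_F$ be the empirical measure of the points indexed by $F$. These points are exchangeable given $Z_1,\dots,Z_n$, so

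$$h(m-1)=\mathbb E\,\frac1k\sum_{j\in F}J_{\hat\theta}(P_m^{-j}).$$

Write $\phi_\theta=\phi_{T_\theta}^{P_m}$. Since $J_\theta(P_m)=P_m\phi_\theta$, we have

$$P_m^{-j}\phi_\theta=J_\theta(P_m)+\frac{P_m\phi_\theta-\phi_\theta(Z_j)}{m-1}.$$

For every score, the weights of Lemma 1 satisfy $\frac1k\sum_{j\in F}\omega_j\le\min\{1/k,M/m\}$. Consequently,

$$h(m-1)-h(m)\le\frac{1}{m-1}\,\mathbb E\sup_\theta(P_m-P_F)\phi_\theta+\frac{4M}{m}\min\Big\{\frac1k,\frac Mm\Big\}. \tag{7}$$

*The first term of (7).* Condition on the unordered sample of size $m$. This fixes the class $\{\phi_\theta\}$. Both $P_F$ and $P_n$ are then samples without replacement from $P_m$, and $P_m-P_F=\frac nk(P_n-P_m)$. Applying (5) in both ways gives

$$\mathbb E\sup_\theta(P_m-P_F)\phi_\theta\le2\min\Big\{\mathfrak C_k,\ \frac nk\mathfrak C_n\Big\}.$$

Use the first bound for $k\le n$ and the second for $k>n$. The total is at most

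$$\frac2n\sum_{k\le n}\mathfrak C_k+2n\mathfrak C_n\sum_{k>n}\frac1{k^2}\le2\bar{\mathfrak C}_n+2\mathfrak C_n\le4\bar{\mathfrak C}_n,$$

because $\mathfrak C_k$ is nonincreasing.

*The second term of (7).* Split the sum into three ranges.

- For $k\le n/M$, each term is at most $4M^2/n^2$. These terms total at most $4M/n$.
- For $n/M<k\le n$, each term is at most $4M/(nk)$. These total at most $4M(1+\Delta)/n$.
- For $k>n$, each term is at most $4M/k^2$. These total at most $4M/n$.

The sum is at most $4(3+\Delta)M/n=\kappa_n$. ∎

*Proof of Theorem 1.* Write (3) as $\mathcal I=\mathcal I_1-\mathcal I_0$, where $\mathcal I_1$ and $\mathcal I_0$ are its two suprema.

Choose $\hat\theta$ measurably so that it attains $\mathcal I_1(P_n)$ up to an arbitrarily small error. Then (5) and Lemma 2 bound $\mathbb E\mathcal I_1(P_n)$ from above. For a lower bound, use a fixed, nearly optimal $\theta$ and Proposition 2(2)–(3), noting that $\min\{2\Delta,M/n\}\le\kappa_n$. Together these give

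$$-\kappa_n\le\mathbb E\mathcal I_1(P_n)-\mathcal I_1(P)\le2\mathfrak R_n^P(\mathcal L)+4\bar{\mathfrak C}_n+\kappa_n.$$

Since every $\ell^\varnothing_\theta$ lies in $\mathcal L$, Jensen's inequality and (5) give

$$0\le\mathbb E\mathcal I_0(P_n)-\mathcal I_0(P)\le2\mathfrak R_n^P(\mathcal L).$$

Subtracting,

$$|\mathbb E\hat I_{\mathcal V}-I_{\mathcal V}|\le2\mathfrak R_n^P(\mathcal L)+4\bar{\mathfrak C}_n+\kappa_n.$$

Replacing one sample changes $\mathcal I_1(P_n)$ by at most $(2B+3\Delta)/n$ and $\mathcal I_0(P_n)$ by at most $2B/n$. By McDiarmid's inequality, with probability at least $1-2\delta$,

$$|\hat I_{\mathcal V}-\mathbb E\hat I_{\mathcal V}|\le(4B+3\Delta)\sqrt{\frac{\log(1/\delta)}{2n}}.\qquad∎$$

### A.5 Proof of Proposition 3

Fix an empirical measure $Q$ with marginals $\mu,\nu$. Condition on the $k$ points drawn from it, and call their empirical measure $R$.

**(1)** Apply Massart's finite class lemma with $|\phi_T^Q|\le2\Delta$.

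**(2)** For two scores with calibrated log-ratios $\phi,\phi'$, put $t=T-T'$ and $\psi=\phi-\phi'=t+a+b$, normalized so that $\nu b=0$. By the mean value theorem, $e^\phi-e^{\phi'}=r\psi$ for a function $r$ with values in $[M^{-2},M^2]$. By (4), $r\psi$ integrates to zero along every row and every column. Hence

$$(\mu\otimes\nu)(r\psi^2)=(\mu\otimes\nu)(r\psi t).$$

All norms below are $L^2$ norms. Cauchy–Schwarz gives $\|\psi\|_{\mu\otimes\nu}\le M^2\|t\|_{\mu\otimes\nu}$. Since $\|a\|_\mu^2+\|b\|_\nu^2=\|\psi-t\|_{\mu\otimes\nu}^2$, both $\|a\|_\mu$ and $\|b\|_\nu$ are at most $2M^2\|t\|_{\mu\otimes\nu}$. Solving the row and column identities for $a$ and $b$ gives

$$|a(x)|\le M^4\big(\|t(x,\cdot)\|_\nu+\|b\|_\nu\big),\qquad|b(s)|\le M^4\big(\|t(\cdot,s)\|_\mu+\|a\|_\mu\big).$$

Let $\bar R=\frac14(R+R_X\otimes\nu+\mu\otimes R_S+\mu\otimes\nu)$. Combining these bounds yields

$$\|\psi\|_R\le14M^6\|t\|_{\bar R}.$$

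A class of pseudo-dimension $d$ with values in $[0,\Delta]$ has $L^2$ covering numbers at most $(C\Delta/\eta)^{Cd}$ at each scale $\eta\le\Delta$, under every probability measure (Haussler, 1995). Dudley's entropy integral now bounds the conditional Rademacher average by

$$\frac C{\sqrt k}\int_0^{2\Delta}\sqrt{d\log(CM^6\Delta/\eta)}\,d\eta\le C\Delta\sqrt{\frac{(1+\Delta)d}k}.$$

**(3)** Write $\phi_{T_\theta}^Q=T_\theta+a+b$, and put $u=e^a/\mu e^a$ and $v=e^b/\nu e^b$. Both have mean one and are at most $M$. By (4),

$$\phi^Q_{T_\theta}(x,s)=T_\theta(x,s)-\log\nu\big(e^{T_\theta(x,\cdot)}v\big)-\log\mu\big(e^{T_\theta(\cdot,s)}u\big)+c_\theta,$$

where $c_\theta=-\log(\mu e^a\cdot\nu e^b)\in[0,\Delta]$. The first term contributes at most $\rho_k$ to the Rademacher average. The last contributes at most $\Delta/(2\sqrt k)$.

For the second term, the logarithm is 1-Lipschitz on $[1,M]$. We use the contraction principle twice (Ledoux & Talagrand, 1991, Theorem 4.12), the second time in its form with absolute values and a factor 2. The contribution is at most

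$$\mathbb E\sup_\theta\nu\Big[v\cdot\frac1k\sum_i\sigma_i\big(e^{T_\theta(x_i,\cdot)}-1\big)\Big]\le M\max_s\mathbb E\sup_\theta\Big|\frac1k\sum_i\sigma_i\big(e^{T_\theta(x_i,s)}-1\big)\Big|\le2M^2\rho_k.$$

The third term is symmetric to the second. ∎

### A.6 Proof of Theorem 2

The upper bound follows from Theorem 1 and Proposition 3(1). We prove the two lower bounds separately, which suffices because their maximum is at least their average. Both constructions include the zero score, for which $J=0$. Assume $\varepsilon_0\le1/4$.

**The complexity term.** Let $K=\lceil M\rceil$ and $d=\lfloor\log_2(N-1)\rfloor$, so that $2^d\ge N/2$. Take $\mathcal Y=\mathbb Z_K$ and $x=(j,\xi)\in\mathbb Z_K\times\{0,1\}^d$. For $v\in\{0,1\}^d$, let $h_v(\xi)\in\{0,1\}$ be the parity of $\langle v,\xi\rangle$, and put

$$T_v(x,y)=\Delta\,\mathbf 1\{y=j+h_v(\xi)\}.$$

Draw $X$ uniformly and set $Y=j+\zeta$, where $\zeta$ is a random bit. Under $P_\circ$, the bit is fair and independent of $X$. Under $P_v$, it equals $h_v(\xi)$ with probability $1/2+\eta$ given $X$, where $\eta=3\varepsilon/\Delta$.

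In all cases $Y$ is uniform, and constant $a,b$ satisfy the first-order conditions of (2). So

$$J_{T_v}=\Delta\Pr\big(\zeta=h_v(\xi)\big)-\log\frac{M+K-1}K\ge\frac\Delta2-\log2>0.$$

Distinct parities agree with probability $1/2$. Hence $I_{\mathcal V}$ is larger by exactly $3\varepsilon$ under each $P_v$ than under $P_\circ$.

An accurate estimator thus yields an event of probability at most $2\delta$ under $P_\circ^{\otimes n}$, and at least $1-2\delta$ under the mixture $2^{-d}\sum_vP_v^{\otimes n}$. The one-sample likelihood ratios are $1+2\eta(-1)^{\zeta+h_v(\xi)}$. Their inner products under $P_\circ$ are $1+4\eta^2\mathbf 1\{v=v'\}$. By Cauchy–Schwarz,

$$(1-2\delta)^2\le2\delta\Big[1+2^{-d}\big((1+4\eta^2)^n-1\big)\Big].$$

For $\delta\le1/20$, this implies $e^{4n\eta^2}\ge2^d/(3\delta)\ge N/(6\delta)\ge\sqrt{N/\delta}$. Therefore

$$n\ge\frac{\Delta^2\log(N/\delta)}{72\varepsilon^2}.$$

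**The exponential term.** We use the lower bound of Canonne et al. (2022, Theorem 1.1 and Corollary 3.2) in the following form.

> There are absolute constants $c_0>0$ and $K_0\ge8$ with this property. Let $K\ge K_0$, $\varepsilon_2\le c_0$ and $0<\varepsilon_1\le c_0\varepsilon_2$, and let $u$ be uniform on $[K]$. Any test that distinguishes $\mathrm{TV}(p,u)\le\varepsilon_1$ from $\mathrm{TV}(p,u)\ge\varepsilon_2$ with probability at least $4/5$ needs at least $c_0\frac K{\log K}(\varepsilon_1/\varepsilon_2^2)^2$ samples from $p$.

Let $K=\lfloor M\varepsilon\rfloor$. If $K<K_0$, then $M/\varepsilon\le K_0/\varepsilon^2$, and the first lower bound already implies the second. So assume $K\ge K_0$, which gives $M\varepsilon/2\le K\le M\varepsilon$.

Take $\mathcal X=\mathcal Y=[K]$, with the two scores $0$ and $T=\Delta\mathbf 1\{x=y\}$. Put $\gamma=\log K/(2\Delta)\le1/2$. Given a distribution $p$ on $[K]$, define $P$ as follows. Draw $X\sim u$. With probability $1-\gamma$ set $Y=X$, and otherwise draw $Y\sim p$ independently.

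The marginals are $u$ and $\nu=(1-\gamma)u+\gamma p$. Put $t=\mathrm{TV}(\nu,u)=\gamma\,\mathrm{TV}(p,u)$. The value $PT=\Delta(1-\gamma+\gamma/K)$ does not depend on $p$, and neither does

$$J_*=PT-\Delta+\log K\ge\tfrac12\log K.$$

We claim that

$$J_*+t-3\varepsilon\le J_T(P)\le J_*+t\log\frac2{\varepsilon t}. \tag{8}$$

For the left inequality, take $a(x)=-\mathbf 1\{\nu(x)>1/K\}$ in the symmetric profile form. We have $(u-\nu)a=t$ and $u\big(e^{T(\cdot,y)+a}\big)\le e^{a(y)}(M+eK)/K$. Thus

$$J_T(P)\ge J_*+t-\log(1+eK/M)\ge J_*+t-3\varepsilon.$$

For the right inequality, apply (6) with $\psi=T$ and the maximal coupling of $u$ and $\nu$. This coupling puts mass $\min\{u(x),\nu(x)\}$ at $(x,x)$, and mass $(u-\nu)^+(x)\,(\nu-u)^+(y)/t$ at $(x,y)$ for $x\ne y$. Its density is at most $K$ on the diagonal, which has mass $1-t$, and at most $1/t$ elsewhere. Therefore

$$J_T(P)\le PT+(1-t)(\log K-\Delta)+t\log\frac1t=J_*+t\log\frac M{Kt}.$$

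Since $M/K\le2/\varepsilon$, this proves (8). In particular, $J_T(P)>0$, so $I_{\mathcal V}=J_T(P)$.

Set $t_2=7\varepsilon$ and $t_1=\varepsilon/(4\log(1/\varepsilon))$. If $t\ge t_2$, then (8) gives $I_{\mathcal V}\ge J_*+4\varepsilon$. If $t\le t_1$, it gives $I_{\mathcal V}\le J_*+\varepsilon$, because $2/(\varepsilon t_1)\le\varepsilon^{-4}$ and the upper bound in (8) increases with $t$ on this range.

An accurate estimator thus solves the testing problem with $\varepsilon_i=t_i/\gamma$. Since $\Delta\le\log K+\log(2/\varepsilon)$, we have

$$\varepsilon_2\le14\varepsilon\big(1+\log(2/\varepsilon)\big),\qquad\frac{\varepsilon_1}{\varepsilon_2}=\frac1{28\log(1/\varepsilon)}.$$

Both are at most $c_0$ when $\varepsilon_0$ is small enough.

Simulating $n$ samples from $P$ uses $\mathrm{Bin}(n,\gamma)$ samples from $p$. By Markov's inequality, this exceeds $20\gamma n$ with probability at most $1/20$. Aborting in that case leaves a test with success probability above $4/5$. Hence

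$$20\gamma n\ge c_0\frac K{\log K}\Big(\frac{\gamma}{196\,\varepsilon\log(1/\varepsilon)}\Big)^2.$$

Substituting $\gamma/\log K=1/(2\Delta)$ and $K\ge M\varepsilon/2$ gives

$$n\ge \frac{c\,e^\Delta}{\Delta\,\varepsilon\log^2(1/\varepsilon)}.\qquad∎$$

### A.7 Proof of Theorem 3

The argument is that of Xu et al., with Theorem 1 in place of (1). By a union bound, with the stated probability all $L(L-1)$ edge estimates are within $\varepsilon=\max_{i\ne j}\varepsilon_{ij}$ of their targets. The empirical and true weights of every tree then differ by at most $(L-1)\varepsilon$. Comparing $\hat g$ with a true maximizer loses this amount twice. ∎

## Appendix B: Limitations and Future Work

For a family with no free intercepts, Theorem 1 improves (1) only by halving the complexity term. The unbounded improvement requires intercepts that are free, or clipped loosely as in Section 4. It also requires bounded scores, and Theorem 2 shows that some such restriction is necessary.

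Theorem 2 concerns the worst family with given parameters, so particular families may be easier. It leaves a factor $\Delta^2\log^2(1/\varepsilon)$ open in the exponential term. We have not determined the best dependence on $\Delta$ in parts 2 and 3 of Proposition 3. Finally, like (1), our results concern exact empirical optimization and do not account for optimization error.
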